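# A Short Proof of Jacobian Nonsingularity for the SOCCVI Problem Under Strict Complementarity, Nondegeneracy, and Second-Order Sufficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sun, Fu, Alcantara, and Chen designed a neural network for the second-order cone constrained variational inequality (SOCCVI) by smoothing the metric projector in its Karush–Kuhn–Tucker (KKT) system. Their main theorem says that the Jacobian of this system is nonsingular at a KKT point satisfying the second-order sufficient condition, strict complementarity, and constraint nondegeneracy in its standard sense. We give a short proof. The idea is to project a straight line onto the cone: the acceleration of the resulting curve lies in the second-order tangent set and supplies the one inequality that is needed. The proof has no case distinction on the blocks of the cone. It uses no formula for the derivative of the projector, the tangent sets of the cone, or the curvature term. Local exponential stability of the network follows under the same assumptions.**

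***Index Terms*— Constraint nondegeneracy, metric projector, nonsingularity, second-order cone (SOC), second-order sufficient condition, variational inequality.**

## I. Introduction

Variational inequalities over second-order cones include the optimality conditions of SOC programs, which have many uses in engineering [1]. The SOCCVI problem asks for $x\in C$ such that

$$\langle F(x),x'-x\rangle\ge 0\quad\forall x'\in C,\qquad C=\{x\in\mathbb R^n\mid h(x)=0,\ -g(x)\in\mathcal K\}.\tag{1}$$

Here $F:\mathbb R^n\to\mathbb R^n$ is $C^1$, the maps $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$, and

$$\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_p},\qquad \mathcal K^{k}=\{(u_0,\bar u)\in\mathbb R\times\mathbb R^{k-1}\mid \|\bar u\|\le u_0\}.$$

We do not assume that $F$ is monotone or a gradient.

Neural networks for (1) were proposed in [16]. Sun, Fu, Alcantara, and Chen [17] later built one from a smoothed metric projector. Its exponential stability rests on their main result [17, Th. 3]: the KKT Jacobian is nonsingular under second-order sufficiency, strict complementarity, and constraint nondegeneracy.

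Proofs of such results follow an outline that is classical in nonlinear programming [10]. One takes a vector in the kernel, eliminates its primal part by the second-order condition, and eliminates its dual part by the constraint qualification. For a curved cone, the difficulty is to connect the derivative of the projector with the curvature term in the second-order condition. We know of two earlier ways to do this.

The first is to compute both objects and compare them. In [17], the blocks of $\mathcal K$ are divided into three classes, and the comparison takes several pages. Explicit derivatives of the projector also underlie the nonsingularity results for SOC programs in [13], [18] and for semidefinite programs in [2], [15].

The second is the theory of cone reducible sets [5]. It gives the shortest earlier derivation known to us, through a lemma of Ding, Sun, and Zhang [7, Lemma 10], which is the closest predecessor of our Lemma 3. That lemma rests on a sensitivity theorem [3, Th. 7.2], which describes the directional derivative of the projector by a minimization problem already containing the curvature term. It also uses a quadratic representation of that term and a subdifferential sum rule. The recent treatment in [19] uses reduction too, with separate matrices for the different types of active SOC blocks. Several of these works, [7] in particular, cover points without strict complementarity, which we do not treat.

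Our observation is that neither object has to be determined. The curvature term is a supremum over the second-order tangent set, and only a lower bound for it is needed. One element of that set is therefore enough, and the projection of a line provides it. The resulting proof uses only basic algebra of the cone, a supporting hyperplane, the inverse function theorem, and the product rule.

The individual devices have precedents. Differentiating the orthogonality of a normal and a velocity is the classical way to compute normal curvature [8]. Second derivatives of the projector are related to second-order tangent sets, by explicit computation, in [6]. Linearizing the Jordan complementarity equation is standard in interior-point theory [1]. The link between nondegeneracy and uniqueness of a strictly complementary multiplier is in [5, Sec. 4.6]. Squared slack variables give a different elementary approach to second-order conditions [14]. Our contribution is the proof of Lemma 3 by a projected line and the resulting proof of the theorem.

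Section II collects facts about the cone, and Section III describes the network and its stability. Section IV proves the nonsingularity theorem and compares its hypotheses with those printed in [17]. Section V gives two examples.

## II. Preliminaries

On a single block, the Jordan product is $u\circ w=(\langle u,w\rangle,\ u_0\bar w+w_0\bar u)$, with identity $e=(1,0)$. On $\mathbb R^m$, both are taken blockwise. The product is bilinear and commutative, and we write $u^2=u\circ u$. Let $\Pi$ be the metric projector onto $\mathcal K$. We use three standard facts [1], [11].

- **(P1)** $\mathcal K$ is a closed convex self-dual cone: $q\in\mathcal K$ if and only if $\langle q,w\rangle\ge0$ for all $w\in\mathcal K$.
- **(P2)** Every square lies in $\mathcal K$, and every $w\in\mathcal K$ has exactly one square root $\sqrt w$ in $\mathcal K$.
- **(P3)** $\Pi(u)=\frac12\big(u+\sqrt{u^2}\big)$ for all $u\in\mathbb R^m$.

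We call $y$ and $\lambda$ *complementary* if $y,\lambda\in\mathcal K$ and $\langle y,\lambda\rangle=0$. The following lemma is well known [11], [12].

**Lemma 1:** For $y,\lambda\in\mathbb R^m$, the following are equivalent:

(a) $y$ and $\lambda$ are complementary;

(b) $y=\Pi(y-\lambda)$;

(c) $y+\lambda\in\mathcal K$ and $y\circ\lambda=0$.

*Proof:* Statement (b) means that $y\in\mathcal K$ and $\langle\lambda,w-y\rangle\ge0$ for all $w\in\mathcal K$. Taking $w=0$ and $w=2y$ and using (P1), we see that this is equivalent to (a). By (P3), (b) also reads $y+\lambda=\sqrt{(y-\lambda)^2}$. By (P2), this says that $y+\lambda\in\mathcal K$ and $(y+\lambda)^2=(y-\lambda)^2$, which is (c). ∎

For $y\in\mathcal K$, the normal cone is $N_{\mathcal K}(y)=-(\mathcal K\cap y^\perp)$. The tangent cone and the second-order tangent set are

$$\begin{aligned}
T_{\mathcal K}(y)&=\{v\mid \operatorname{dist}(y+t_kv,\mathcal K)=o(t_k)\text{ for some }t_k\downarrow0\},\\
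T^2_{\mathcal K}(y,v)&=\{w\mid \operatorname{dist}(y+t_kv+\tfrac12t_k^2w,\mathcal K)=o(t_k^2)\text{ for some }t_k\downarrow0\}.
\end{aligned}$$

By Taylor's formula, every $C^2$ curve $y(t)$ in $\mathcal K$ satisfies

$$y'(0)\in T_{\mathcal K}(y(0)),\qquad y''(0)\in T^2_{\mathcal K}(y(0),y'(0)).\tag{2}$$

We write $\delta^*(\nu\mid D)=\sup_{w\in D}\langle\nu,w\rangle$ for the support function of a set $D$, and $\operatorname{ri}D$ for its relative interior. For a convex cone $D$, $\operatorname{lin}D=D\cap(-D)$ is its lineality space. The Jacobian of a map $G$ is $JG$, and $\nabla G=(JG)^{\mathrm T}$.

## III. Network Model and Its Stability

Put $L(x,\mu,\lambda)=F(x)+\nabla h(x)\mu+\nabla g(x)\lambda$. A triple $(x,\mu,\lambda)$ is a *KKT point* of (1) if

$$L(x,\mu,\lambda)=0,\qquad h(x)=0,\qquad -g(x)\text{ and }\lambda\text{ are complementary}.\tag{3}$$

Let $\Lambda(x)$ be the set of pairs $(\mu,\lambda)$ satisfying (3). Following [17], define, for $z=(\varepsilon,x,\mu,\lambda)$,

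$$\Phi(\varepsilon,u)=\tfrac12\Big(u+\sqrt{\varepsilon^2e+u^2}\Big),\qquad
S(z)=\begin{pmatrix}\varepsilon\\ L(x,\mu,\lambda)\\ h(x)\\ -g(x)-\Phi(\varepsilon,-g(x)-\lambda)\end{pmatrix}.$$

Since $\Phi(0,\cdot)=\Pi$, Lemma 1 shows that $S(z)=0$ exactly when $\varepsilon=0$ and (3) holds. The network of [17] is the gradient flow

$$\frac{dz}{dt}=-\rho\,\nabla S(z)S(z),\qquad\rho>0.\tag{4}$$

We first verify the known fact that $\Phi$ is smooth at a strictly complementary pair.

**Lemma 2:** Let $y^*\in\mathcal K$ and $-\lambda^*\in\operatorname{ri}N_{\mathcal K}(y^*)$. Then $y^*+\lambda^*\in\operatorname{int}\mathcal K$, and $\Phi$ is $C^\infty$ near $(0,y^*-\lambda^*)$. In particular, $\Pi$ is $C^\infty$ near $y^*-\lambda^*$.

*Proof:* Let $s=y^*+\lambda^*\in\mathcal K$. If $s$ is a boundary point, a supporting hyperplane and (P1) give $q\in\mathcal K\setminus\{0\}$ with $\langle q,s\rangle=0$. Then $\langle q,y^*\rangle=\langle q,\lambda^*\rangle=0$. The cone $\mathcal K\cap(y^*)^\perp$ thus contains $q$, and it has $\lambda^*$ in its relative interior. Hence $\lambda^*-tq\in\mathcal K$ for some $t>0$. This gives $0\le\langle q,\lambda^*-tq\rangle=-t\|q\|^2$, a contradiction.

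The derivative of the squaring map at $s$ is $w\mapsto2s\circ w$. It is positive definite, because on each block $s_0>\|\bar s\|$ and

$$\langle s\circ w,w\rangle=s_0\|w\|^2+2w_0\langle\bar s,\bar w\rangle\ge(s_0-\|\bar s\|)\|w\|^2.$$

By the inverse function theorem, squaring has a $C^\infty$ local inverse near $s^2$ with values in $\operatorname{int}\mathcal K$. By (P2), this inverse is the square root. Since $(y^*-\lambda^*)^2=s^2$ by Lemma 1, the claim follows. ∎

The next result is the standard reason for studying nonsingularity (cf. [16] and [17, Th. 1]). It is not used in the proof of Theorem 2.

**Theorem 1:** Suppose that $S(z^*)=0$, that $S$ is $C^1$ near $z^*$, and that $\nabla S(z^*)$ is nonsingular. Then $z^*$ is a locally exponentially stable equilibrium of (4).

*Proof:* There are $r,c,c'>0$ such that, whenever $\|z-z^*\|\le r$,

$$\|\nabla S(z)w\|\ge c\|w\|\quad\forall w,\qquad c\|z-z^*\|\le\|S(z)\|\le c'\|z-z^*\|.$$

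While a trajectory stays in this ball, $\frac{d}{dt}\|S\|^2=-2\rho\|\nabla S\,S\|^2\le-2\rho c^2\|S\|^2$. Therefore

$$\|z(t)-z^*\|\le (c'/c)\exp(-\rho c^2t)\,\|z(0)-z^*\|.$$

If $\|z(0)-z^*\|<rc/c'$, the trajectory cannot reach the boundary of the ball. It therefore extends to all $t\ge0$ and obeys this bound. ∎

## IV. Second-Order Condition and Proof of Nonsingularity

Fix a KKT point $(x^*,\mu^*,\lambda^*)$, and put $y^*=-g(x^*)$ and $z^*=(0,x^*,\mu^*,\lambda^*)$. In this section, $\nabla h$ and $\nabla g$ are evaluated at $x^*$. As in [17], the critical cone is

$$\mathcal C(x^*)=\{d\mid \nabla h^{\mathrm T}d=0,\ -\nabla g^{\mathrm T}d\in T_{\mathcal K}(y^*),\ \langle F(x^*),d\rangle=0\}.$$

**Definition 1:** The *second-order sufficient condition* holds at $x^*$ if, for every $d\in\mathcal C(x^*)\setminus\{0\}$,

$$\sup_{(\mu,\lambda)\in\Lambda(x^*)}\Big\{\langle J_xL(x^*,\mu,\lambda)d,d\rangle-\delta^*\big(-\lambda\mid T^2_{\mathcal K}(y^*,-\nabla g^{\mathrm T}d)\big)\Big\}>0.\tag{5}$$

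The support function in (5) is the curvature term. The following lemma is the key step.

**Lemma 3:** Let $-\lambda^*\in\operatorname{ri}N_{\mathcal K}(y^*)$, and let $v,b\in\mathbb R^m$ satisfy $v=J\Pi(y^*-\lambda^*)(v-b)$.

(a) We have $v\in T_{\mathcal K}(y^*)$, $\langle\lambda^*,v\rangle=0$, and $\langle b,v\rangle\le\delta^*(-\lambda^*\mid T^2_{\mathcal K}(y^*,v))$.

(b) If $v=0$, then $y^*$ and $\lambda^*+tb$ are complementary for all small $|t|$.

*Proof:* Project a line onto the cone:

$$u(t)=y^*-\lambda^*+t(v-b),\qquad y(t)=\Pi(u(t)),\qquad\lambda(t)=y(t)-u(t).$$

By Lemma 1, $y(t)$ and $\lambda(t)$ are complementary, with $y(0)=y^*$ and $\lambda(0)=\lambda^*$. By Lemma 2, both curves are smooth near $t=0$. The hypothesis gives $y'(0)=v$, and hence $\lambda'(0)=b$.

(a) For fixed small $t$, the function $r\mapsto\langle\lambda(t),y(r)\rangle$ is nonnegative and vanishes at $r=t$. Its derivative there is zero, so

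$$\langle\lambda(t),y'(t)\rangle=0.\tag{6}$$

Evaluating (6) and its derivative at $t=0$ gives

$$\langle\lambda^*,v\rangle=0,\qquad\langle b,v\rangle=\langle-\lambda^*,y''(0)\rangle.$$

By (2), $v\in T_{\mathcal K}(y^*)$ and $y''(0)\in T^2_{\mathcal K}(y^*,v)$. This proves (a).

(b) By Lemma 1, $y(t)\circ\lambda(t)=0$. Differentiating at $0$ with $v=0$ gives $y^*\circ b=0$, so $y^*\circ(\lambda^*+tb)=0$. By Lemma 2, $y^*+\lambda^*+tb\in\mathcal K$ for small $|t|$. Lemma 1 now gives (b). ∎

**Theorem 2 (cf. [17, Th. 3]):** Let $(x^*,\mu^*,\lambda^*)$ be a KKT point of (1) that satisfies:

1) the second-order sufficient condition (5);
2) strict complementarity, $-\lambda^*\in\operatorname{ri}N_{\mathcal K}(y^*)$;
3) constraint nondegeneracy,

$$\begin{pmatrix}\nabla h^{\mathrm T}\\-\nabla g^{\mathrm T}\end{pmatrix}\mathbb R^n+\big(\{0\}\times\operatorname{lin}T_{\mathcal K}(y^*)\big)=\mathbb R^l\times\mathbb R^m.\tag{7}$$

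Then $S$ is $C^1$ near $z^*$, and $\nabla S(z^*)$ is nonsingular.

*Proof:* Lemma 2 shows that $S$ is $C^1$ near $z^*$.

We first note that the multiplier is unique. Let $(\mu,\lambda)\in\Lambda(x^*)$. Both $\langle\lambda,\cdot\rangle$ and $\langle\lambda^*,\cdot\rangle$ are nonnegative on $T_{\mathcal K}(y^*)$, so they vanish on its lineality space. Also, $\nabla h(\mu-\mu^*)+\nabla g(\lambda-\lambda^*)=0$. Thus $(\mu-\mu^*,\lambda^*-\lambda)$ is orthogonal to both summands in (7), and so it is zero.

Now suppose that $JS(z^*)(\tau,d,a,b)=0$. The first row gives $\tau=0$. With $H=J_xL(x^*,\mu^*,\lambda^*)$ and $v=-\nabla g^{\mathrm T}d$, the other rows read

$$Hd+\nabla h\,a+\nabla g\,b=0,\qquad\nabla h^{\mathrm T}d=0,\qquad v=J\Pi(y^*-\lambda^*)(v-b).\tag{8}$$

By Lemma 3(a) and $L(x^*,\mu^*,\lambda^*)=0$, we have $v\in T_{\mathcal K}(y^*)$ and $\langle F(x^*),d\rangle=\langle\lambda^*,v\rangle=0$. Hence $d\in\mathcal C(x^*)$. Pairing the first equation of (8) with $d$ and using Lemma 3(a) again, we get

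$$\langle Hd,d\rangle=\langle b,v\rangle\le\delta^*\big(-\lambda^*\mid T^2_{\mathcal K}(y^*,v)\big).$$

Since the multiplier is unique, (5) forces $d=0$.

It follows that $v=0$ and $\nabla h\,a+\nabla g\,b=0$. By Lemma 3(b), $(\mu^*+ta,\lambda^*+tb)\in\Lambda(x^*)$ for small $|t|$. Uniqueness gives $a=0$ and $b=0$. The square matrix $JS(z^*)$ is therefore nonsingular, and so is its transpose. ∎

Theorems 1 and 2 together give the following.

**Corollary 1:** Under the assumptions of Theorem 2, $z^*$ is a locally exponentially stable equilibrium of (4).

The next two remarks are not part of the proof. They check that Theorem 2 has the full strength of [17, Th. 3].

*Remark 1 (First-order hypotheses):* The assumption $\Lambda(x^*)\ne\emptyset$ in [17] is automatic at a KKT point. Strict complementarity is printed there as $-\lambda^*\in\operatorname{int}N_{\mathcal K}(y^*)$, which implies our condition 2). In (7), "lin" has its standard meaning in constraint nondegeneracy [4], [7]. The list of notation in [17] describes it as the linear span, but with that reading the theorem would be false (Example 2). Finally, [17] works with the limit of $\nabla_u\Phi(\varepsilon,y^*-\lambda^*)$ as $\varepsilon\to0$. By Lemma 2, this limit is $\nabla\Pi(y^*-\lambda^*)$, so the matrices agree.

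*Remark 2 (Curvature term):* As usual [5], the support function in (5) is evaluated at the normal vector $-\lambda$. In [17], the curvature term appears in three forms:

- the support function evaluated at $+\lambda$;
- an expression with values in $\{0,+\infty\}$;
- in the proof of Theorem 3 there, the sum in (9) below, which goes back to [4].

On critical directions, each form is at least as large as our term. Hence each version of the second-order condition implies (5).

To verify this, take $(\mu,\lambda)\in\Lambda(x^*)$ and $d\in\mathcal C(x^*)$, and put $v=-\nabla g^{\mathrm T}d$ and $T^2=T^2_{\mathcal K}(y^*,v)$. We may assume $T^2\neq\emptyset$, since otherwise our term is $-\infty$. As $T^2+\mathcal K\subseteq T^2$, the first form equals $+\infty$ unless $\lambda=0$, in which case the sign is irrelevant.

Next, let $w\in T^2$, and choose points $y^*+t_kv+\frac12t_k^2w+o(t_k^2)$ in $\mathcal K$. Let $i$ index the blocks. The numbers $\langle\lambda_i,v_i\rangle$ are nonnegative and sum to $\langle F(x^*),d\rangle=0$, so they all vanish. Pairing the $i$th block of the chosen points with $\lambda_i$ gives $\langle\lambda_i,w_i\rangle\ge0$. Our term is thus nonpositive, which settles the second form.

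For the third, let $B$ be the set of $i$ for which $y_i^*$ is a nonzero boundary point of $\mathcal K^{m_i}$. For $i\in B$, the equation $y_i^*\circ\lambda_i=0$ gives $\lambda_i=\kappa_i(y^*_{i0},-\bar y^*_i)$, where $\kappa_i=\lambda_{i0}/y^*_{i0}\geq0$. The function $\kappa_i(u_0^2-\|\bar u\|^2)$ is nonnegative on $\mathcal K^{m_i}$. At the $i$th block of the chosen points it equals

$$t_k^2\big[\langle\lambda_i,w_i\rangle+\kappa_i(v_{i0}^2-\|\bar v_i\|^2)\big]+o(t_k^2),$$

so the bracket is nonnegative. Summing over the blocks gives

$$\delta^*(-\lambda\mid T^2)\le\sum_{i\in B}\frac{\lambda_{i0}}{y^*_{i0}}\big(v_{i0}^2-\|\bar v_i\|^2\big).\tag{9}$$

*Remark 3 (Symmetric cones):* The proof of Theorem 2 uses the structure of $\mathcal K$ only through (P1)–(P3) and the invertibility of $w\mapsto s\circ w$ for $s\in\operatorname{int}\mathcal K$. These facts hold for the cone of squares of every Euclidean Jordan algebra [9], [12]. Theorem 2 therefore holds, under the same three assumptions and with the same proof, for every such cone, including the positive semidefinite cone.

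## V. Examples

The first example shows that the curvature allowance in (5) cannot be increased in general.

*Example 1:* Let $l=0$, $\mathcal K=\mathcal K^3$, $g(x)=-x$, $x^*=(1,1,0)$, $\lambda^*=(1,-1,0)$, and

$$F(x)=\lambda^*+\begin{pmatrix}1&1&0\\-1&1&0\\0&0&-\gamma\end{pmatrix}(x-x^*).$$

This is a KKT point at which conditions 2) and 3) hold. The critical directions are $d=(\alpha,\alpha,\beta)$. By (9), the left side of (5) is at least $2\alpha^2+(1-\gamma)\beta^2$. Theorem 2 thus applies for every $\gamma<1$, although $JF$ is not symmetric and, for $\gamma>0$, not positive semidefinite.

At $\gamma=1$ the Jacobian is singular. Indeed, $\Pi(0,2,t)=\frac12(\sqrt{4+t^2},2,t)$, so $d=(0,0,1)$ and $b=-d$ solve (8).

The second example shows that "lin" in (7) cannot be read as the linear span.

*Example 2:* Let $n=1$, $l=0$, $\mathcal K=\mathcal K^1\times\mathcal K^1$, $g(x)=(-x,-x)$, and $F(x)=x+2$. At the KKT point $x^*=0$, $\lambda^*=(1,1)$, we have $\mathcal C(x^*)=\{0\}$ and $-\lambda^*\in\operatorname{int}N_{\mathcal K}(0)$, and $T_{\mathcal K}(0)$ spans $\mathbb R^2$. However, $S$ vanishes at $\varepsilon=0$, $x=0$, $\lambda=(1+t,1-t)$ for all $|t|<1$. Hence $\nabla S(z^*)$ is singular.

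## VI. Conclusion

We have reproved the nonsingularity theorem of [17] under second-order sufficiency, strict complementarity, and constraint nondegeneracy. Along the projection of a line, the identities $\langle\lambda(t),y'(t)\rangle=0$ and $y(t)\circ\lambda(t)=0$ hold. Differentiating the first eliminates the primal part of a kernel vector, and differentiating the second eliminates the dual part. The argument relies on strict complementarity to make the curves smooth, and it makes no claim about generalized Jacobians at points where that condition fails.
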